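# Predictive Complexity, Curvature, and the Complexity of the Source

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper finds the second term in the growth of predictive complexity along Bernoulli sequences. The first term is known to be given by the generalized entropy. For a mixable binary game and every parameter $p$ at which the entropy is twice differentiable, we show that the second term is the curvature of the entropy times the Kolmogorov complexity of the first $\frac12\log n$ digits of $p$. For smooth games the remainder is $O(\ln\ln n)$, which is optimal. For larger outcome spaces we obtain sharp bounds in terms of the principal curvatures.

## 1 Introduction

In on-line prediction a learner announces a prediction before each outcome is revealed and is charged according to a loss function. The predictive complexity $\mathcal K(\boldsymbol x)$ of Vovk and Watkins [VW98] bounds from below, up to a constant, the total loss of every algorithm on the string $\boldsymbol x$. For the logarithmic loss it is a variant of Kolmogorov complexity.

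Kalnishkan, Vovk, and Vyugin [KVV04, Theorem 2] proved that, in a mixable binary game, $n$ Bernoulli trials with parameter $p$ almost surely have complexity $nH(p)+o(n)$, where $H$ is the generalized entropy. Ghosh and Nandakumar [GN12] extended this to stationary ergodic sources under an extra regularity condition. In both results the cost of learning the source is hidden in the term $o(n)$.

We determine this cost for Bernoulli trials. Let $\hat p_n$ be the frequency of ones and $\mathrm{KP}$ be prefix complexity. If $H''(p)$ exists, then almost surely
$$\mathcal K(\xi_1\dots\xi_n)=nH(\hat p_n)+p(1-p)|H''(p)|\,\ln2\cdot\mathrm{KP}\bigl(\text{the first }\lceil\tfrac12\log n\rceil\text{ digits of }p\bigr)+o(\ln n).$$
The number $p$ may be computable, random, or anything in between. If $H$ is smooth, the remainder is $O(\ln\ln n)$.

With $d+1$ outcomes there are $d$ curvatures. We show that the cost is at least what results from charging the information in $p$ to the smallest curvatures. If no curvature vanishes, it is at most what results from charging it to the largest. Both extremes occur.

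The closest earlier results concern the logarithmic loss, for which all curvatures are equal and constant. There the term $\frac d2\log n$ for almost all parameters goes back to Rissanen [Ris86], and the role of the complexity of an individual parameter was found by Vovk [Vov97] and Takahashi [Tak04]. For other losses, logarithmic terms have been studied for the worst-case regret [Yam99, FLMS26] and for extended stochastic complexity [GMH99]. The curvatures themselves appear in [ERW12], where their supremum is shown to determine the mixability constant. The usual mixture of strategies pays that supremum for the information in $p$, whereas our bounds involve only the curvatures at $p$.

The upper bound adapts the Aggregating Algorithm [Vov90]. The lower bound puts a prior on the set of exceptional parameters, as in [MF95], and then enumerates that set.

## 2 Preliminaries

### 2.1 Games and Entropy

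Let $\Omega=\{0,\dots,d\}$ with $d\ge1$. We write $\Delta$ for the simplex of distributions on $\Omega$, $\Delta^\circ$ for its relative interior, $e_\omega$ for its vertices, and $T$ for the space of vectors in $\mathbb R^\Omega$ with zero sum. Logarithms, exponentials, and quotients of vectors are taken coordinatewise. The maximum norm is $\|\cdot\|$, the binary logarithm is $\log$, and $\mathrm{KL}$ is the Kullback–Leibler divergence in natural units.

A *game* $\langle\Omega,\Gamma,\lambda\rangle$ has a nonempty compact prediction space $\Gamma$ and a continuous loss function $\lambda:\Omega\times\Gamma\to\mathbb R\cup\{+\infty\}$. We require the predictions whose losses are all finite to be dense in $\Gamma$. For $d=1$ these are the regular games of [KVV04]. The set of finite *superpredictions* and the *generalized entropy* are
$$S=\{s\in\mathbb R^\Omega\mid\exists\gamma\ \forall\omega:\ s_\omega\ge\lambda(\omega,\gamma)\},\qquad H(q)=\inf_{s\in S}q\cdot s\quad(q\in\Delta).$$

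Games are assumed computable: $\Gamma$ is an effectively compact computable metric space and $\lambda$ is computable. Then $H$ is computable on $\Delta$, since truncating the losses approximates it from below and trying predictions with finite losses approximates it from above.

### 2.2 Mixability and Predictive Complexity

A game is *mixable* if there is $\eta>0$, which may be taken rational, such that
$$-\frac1\eta\ln\sum_iw_ie^{-\eta s^i}\in S\tag{1}$$
for all $s^1,s^2,\ldots\in S$ and all nonnegative weights $w_i$ summing to 1.

The *increments* of a function $L$ on strings are the vectors $(L(\boldsymbol x\omega)-L(\boldsymbol x))_{\omega\in\Omega}$. A *superloss process* is an upper semicomputable function that vanishes on the empty string $\Lambda$ and whose increments are superpredictions, possibly infinite. A mixable game has a superloss process $\mathcal K$ such that $\mathcal K\le L+O(1)$ for every superloss process $L$ [VW98]. This is its *predictive complexity*. It is finite, so its increments lie in $S$.

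Fix a mixable game. The next two lemmas are proved in Appendix A.

**Lemma 1** *(i) A vector $s$ lies in $S$ if and only if $q\cdot s\ge H(q)$ for all $q\in\Delta$.*

*(ii) For $q\in\Delta^\circ$ there is a unique $g(q)\in S$ with $q\cdot g(q)=H(q)$. Moreover, $q\cdot e^{-\eta(s-g(q))}\le1$ for all $s\in S$.*

*(iii) On $\Delta^\circ$ the map $g$ is computable and locally Lipschitz, and $H'(q)h=h\cdot g(q)$ for $h\in T$.*

*(iv) For $q\in\Delta$ and $\theta\in\Delta^\circ$, the divergence $D(q,\theta)=q\cdot g(\theta)-H(q)$ satisfies $0\le D(q,\theta)\le\mathrm{KL}(q\|\theta)/\eta$.*

Suppose that random outcomes $\xi_t$ have conditional distributions $\mu_t\in\Delta^\circ$ given the past, and write $\xi^n=\xi_1\dots\xi_n$. By (ii), $\exp\bigl(\eta\sum_{t\le n}g_{\xi_t}(\mu_t)-\eta\mathcal K(\xi^n)\bigr)$ is a supermartingale. Ville's inequality gives
$$\Pr\Bigl(\exists n:\ \mathcal K(\xi^n)<\sum_{t\le n}g_{\xi_t}(\mu_t)-v\Bigr)\le e^{-\eta v}.\tag{2}$$

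A *table* of depth $N\geq1$ is a real function $F$ on the strings of length at most $N$. It is *admissible* if $F(\Lambda)\ge0$ and its increments lie in $S$.

**Lemma 2** *Suppose that an algorithm, given a binary string $z$, enumerates a finite, possibly empty, sequence $F_1\ge F_2\ge\dots$ of computable tables of a common depth. It need not halt. Then there is a constant $C$ such that $\mathcal K\le F_i+C(|z|+1)$ on the domain of $F_i$, for every $z$ and every admissible $F_i$ produced from $z$.*

### 2.3 Curvatures

Let $H$ be twice differentiable at $p\in\Delta^\circ$. By Lemma 1(iii) and Rademacher's theorem, almost every $p$ has this property. Give $T$ the Fisher inner product
$$\langle h,h'\rangle=\sum_\omega h_\omega h'_\omega/p_\omega,$$
with norm $|h|\ge\|h\|$. For a self-adjoint operator $W$ on $T$, write $W_+$ for its positive part and $|h|_W^2=\langle Wh,h\rangle$.

Define a self-adjoint operator $A$ by $|h|_A^2=-H''(p)(h,h)$. Its eigenvalues $\kappa_1\ge\dots\ge\kappa_d\ge0$ are the *curvatures* at $p$. Since $g_\omega(q)=H(q)+H'(q)(e_\omega-q)$ and $\langle h,e_\omega-p\rangle=h_\omega/p_\omega$, we have
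$$g(p+h)=g(p)-Ah/p+o(|h|).\tag{3}$$
We call the game *smooth at $p$* if the remainder in (3) is $O(|h|^{1+\alpha})$ for some $\alpha>0$. This holds, for instance, if $H$ is $C^3$ near $p$.

For $0\le\nu\le d$, let $\Phi^-(\nu)$ and $\Phi^+(\nu)$ be the minimum and the maximum of $\sum_i\kappa_iu_i$ over $u\in[0,1]^d$ with $\sum_iu_i=\nu$. If $j-1\le\nu\le j$ with $j\in\{1,\dots,d\}$, then
$$\begin{aligned}\Phi^-(\nu)&=c\nu-\operatorname{tr}(cI-A)_+&&\text{for }c=\kappa_{d+1-j},\\ \Phi^+(\nu)&=c\nu+\operatorname{tr}(A-cI)_+&&\text{for }c=\kappa_j.\end{aligned}\tag{4}$$

## 3 The Second Term

Let $P_p$ be the law of independent outcomes with distribution $p$, and let $\hat p_n$ be the empirical distribution of $\xi^n$. We study the *redundancy*
$$\mathcal R_n=\mathcal K(\xi^n)-nH(\hat p_n).$$
Put $L_\theta(\boldsymbol x)=\sum_tg_{x_t}(\theta)$. For every $\theta\in\Delta^\circ$,
$$\mathcal R_n=\mathcal K(\xi^n)-L_\theta(\xi^n)+nD(\hat p_n,\theta).\tag{5}$$
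Let $p^{(m)}\in\Delta$ be obtained by truncating $p_1,\dots,p_d$ to $m$ binary digits. The complexity of $p$ per digit at sample size $n$ is
$$\nu_n=\min\bigl\{d,\ \mathrm{KP}(p^{(m)})/m\bigr\},\qquad m=\lceil\tfrac12\log n\rceil.$$

We start with a crude estimate. It needs no differentiability and already implies the convergence theorem of [KVV04].

**Proposition 3** *For every $p\in\Delta^\circ$ we have $\mathcal R_n=O(\ln n)$ both $P_p$-almost surely and in $L_2$. Also $\mathbf E\mathcal K(\xi^n)-nH(p)=\mathbf E\mathcal R_n+O(1)$.*

**PROOF.** Lemma 2 gives $\mathcal K(\xi^n)\le L_{p^{(m)}}(\xi^n)+O(m)$. By (5) and Lemma 1(iv), $\mathcal R_n\le O(m+n\|\hat p_n-p\|^2)$. The variable $n\|\hat p_n-p\|^2$ is bounded in $L_2$ and is almost surely $O(\ln\ln n)$. In the other direction, (2) and (5) give $P_p(\inf_n\mathcal R_n<-v)\le e^{-\eta v}$. For the last claim take expectations in (5) with $\theta=p$. □

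The main result is as follows.

**Theorem 4** *Let the entropy $H$ of a mixable game be twice differentiable at $p\in\Delta^\circ$. There is a non-random sequence $\psi_n=o(\ln n)$ such that, $P_p$-almost surely, for all large $n$,*
$$\tfrac12\Phi^-(\nu_n)\ln n-\psi_n\ \le\ \mathcal R_n\ \le\ \tfrac12(\kappa_1+\dots+\kappa_d)\ln n+\psi_n\tag{6}$$
*and, if $\kappa_d>0$,*
$$\mathcal R_n\ \le\ \tfrac12\Phi^+(\nu_n)\ln n+\psi_n.\tag{7}$$
*The same inequalities hold with $\mathbf E\mathcal K(\xi^n)-nH(p)$ in place of $\mathcal R_n$. If the game is smooth at $p$, one may take $\psi_n=O(\ln\ln n)$.*

**PROOF.** We treat together all $n$ with the same value of $m$, which is assumed large. Constants depend only on the game and $p$. Put
$$N=4^m,\quad J=(N/4,N],\quad\delta=2^{-m},\quad r=m\ln2,\quad\theta^*=p^{(m)},\quad k=\mathrm{KP}(\theta^*)\ln2.$$
For $n\in J$ we have $r=\frac12\ln n+O(1)$. We also have $k=\nu_nr+O(\ln m)$, because $\mathrm{KP}(\theta^*)\le dm+O(\ln m)$. An event is *likely* if its probability is $1-O(m^{-9})$.

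*Step 1: a short description of the game near $p$.* Let $\rho=m^{-b}$, where $b=\lceil1/\alpha\rceil$ in the smooth case and $b=1$ otherwise. Choose, with $O(\ln m)$ bits each:

- a truncation $a\in\Delta$ of $p$ with $\|a-p\|\le\rho^5/2$;
- a rational matrix $G$ with $\|Gh+Ah/p\|\le\|h\|/m$ on $T$.

Let $\varphi$ be the supremum of $\|g(p+h)-g(p)+Ah/p\|/\|h\|$ over $0<\|h\|\le2\rho$. Let $\varepsilon$ be the least multiple of $1/m$ exceeding $2d(\varphi+1/m)$, and put
$$\zeta=\varepsilon m+\ln m.$$
Then $\rho\le\varepsilon\to0$ and $\zeta=o(m)$. In the smooth case $\varepsilon=O(1/m)$, so $\zeta=O(\ln m)$. We shall obtain $\psi_n=O(\zeta)$.

Let $U=\{q\in\Delta\mid\|q-a\|\le\rho\}$. Call $\theta\in\Delta$ *good* if its coordinates are multiples of $\delta$, $\|\theta-a\|\le\rho^5$, and
$$\|g(q)-g(\theta)-G(q-\theta)\|<\varepsilon(\|q-\theta\|+\delta)\quad\text{for all }q\in U.$$
Since $\|\theta^*-p\|\le d\delta$, the choice of $\varepsilon$ makes $\theta^*$ good. A strict inequality between computable functions on $U$ is semidecidable. Hence the good points can be enumerated from $(m,\rho,a,G,\varepsilon)$, which takes $O(\ln m)$ bits.

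Say that $f:U\to\mathbb R^\Omega$ has *type $M$* if, uniformly over good $\theta$ and $q=\theta+h\in U$,
$$\begin{aligned}f(q)-f(\theta)&=-Mh/p+O\bigl(\varepsilon(|h|+\delta)\bigr),\\ \theta\cdot(f(q)-f(\theta))&=\tfrac12|h|_M^2+O\bigl(\varepsilon(|h|^2+\delta^2)\bigr).\end{aligned}\tag{8}$$
All operators below are self-adjoint and have norm $O(1)$. Types combine linearly, and we use three basic ones.

- The logarithmic loss $\ell(q)=-\ln q$ has type $I$, by Taylor's formula.
- The quadratic loss $Q^W_\omega(q)=\frac12|e_\omega-q|_W^2$ has type $W$, because
$$Q^W_\omega(\theta+h)-Q^W_\omega(\theta)=\tfrac12|h|_W^2-\langle Wh,e_\omega-\theta\rangle.\tag{9}$$
- The map $g$ has type $A$. The first line of (8) follows from goodness. Integrating it gives
$$D(q,\theta)=-\int_0^1h\cdot\bigl(g(\theta+th)-g(\theta)\bigr)\,dt=\tfrac12|h|_A^2+O\bigl(\varepsilon(|h|^2+\delta^2)\bigr).\tag{10}$$
The second line then follows from $\theta\cdot(g(q)-g(\theta))=-h\cdot(g(q)-g(\theta))-D(q,\theta)$.

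*Step 2: comparing losses.* A *forecaster* $q$ is a sequence of points $q_t\in U$, each depending only on $\xi^{t-1}$. Its excess loss over a good point $\theta$ is
$$Z_n^q[f]=\sum_{t\le n}\bigl(f_{\xi_t}(q_t)-f_{\xi_t}(\theta)\bigr).$$
We need the following standard combination of Hoeffding's lemma [Hoe63] and Ville's inequality.

**Proposition 5** *Let $X_t$ be adapted to a filtration $(\mathcal F_t)$, with $|X_t|\le B_t$ for $\mathcal F_{t-1}$-measurable $B_t$. Let $\tau,v>0$. With probability at least $1-e^{-v}$, for all $n$,*
$$\sum_{t\le n}X_t\ge\sum_{t\le n}\Bigl(\mathbf E(X_t\mid\mathcal F_{t-1})-\frac\tau2B_t^2\Bigr)-\frac v\tau.$$

**Lemma 6** *Let $\theta$ be good, $f$ have type $M\ge0$, and $q$ be a forecaster. Put $h_t=q_t-\theta$. It is $P_\theta$-likely that, for all $n\le N$,*
$$Z_n^q[f]\ge\frac14\sum_{t\le n}|h_t|_M^2-O\Bigl(\varepsilon\sum_{t\le n}|h_t|^2+\ln m\Bigr).$$

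**PROOF of Lemma 6.** Let $B_t=\|f(q_t)-f(\theta)\|$. Since $M\ge0$, the first line of (8) gives $B_t^2\le C\bigl(|h_t|_M^2+\varepsilon(|h_t|^2+\delta^2)\bigr)$. The second line gives the conditional means. Apply Proposition 5 with $\tau=1/(2C)$ and $v=9\ln m$, and use $N\delta^2=1$. □

Define the forecaster $y$ by $y_t=\hat p_{t-1}$ if $t>\rho^{-5}$ and $\|\hat p_{t-1}-a\|\le\rho^2$, and by $y_t=a$ otherwise.

**Lemma 7** *For good $\theta$ it is $P_\theta$-likely that*
$$t\|\hat p_t-\theta\|^2=O(\ln m)\quad\text{for all }t\le N.\tag{11}$$
*Whenever (11) holds, $Z_n^y[Q^W]=r\operatorname{tr}W+O(\ln m)$ for all $n\in J$.*

This computation is carried out in Appendix B.

*Step 3: the lower bound.* Let $c$ be one of the curvatures and $W=(cI-A)_+$.

**Lemma 8** *Let $\Theta$ be a nonempty set of good points. Draw $\theta$ uniformly from $\Theta$, and then draw the outcomes from $P_\theta$. It is likely that, for all $n\in J$,*
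$$\mathcal K(\xi^n)-L_\theta(\xi^n)\ge c\ln|\Theta|-r\operatorname{tr}W-O(\zeta).$$
*The constants do not depend on $\Theta$.*

**PROOF of Lemma 8.** Let $\bar P$ be the marginal law of the outcomes. Under $\bar P$ the conditional distribution of $\xi_t$ is $\mu_t=\mathbf E(\theta\mid\xi^{t-1})\in U$. We show that four estimates are likely, each for all $n\in J$.

First, (2) gives
$$\mathcal K(\xi^n)-L_\theta(\xi^n)\ge Z_n^\mu[g]-O(\ln m).\tag{12}$$

Second, let $X_t=Q^W_{\xi_t}(y_t)-Q^W_{\xi_t}(\mu_t)$. By (9), its conditional mean under $\bar P$ is $\frac12|y_t-\mu_t|_W^2$, and $X_t^2=O(|y_t-\mu_t|_W^2)$. Proposition 5 with a small constant $\tau$, followed by Lemma 7, gives
$$Z_n^\mu[Q^W]\le Z_n^y[Q^W]+O(\ln m)\le r\operatorname{tr}W+O(\ln m).\tag{13}$$

Third, $Z_n^\mu[\ell]=\ln\bigl(P_\theta(\xi^n)/\bar P(\xi^n)\bigr)$, and Pinsker's inequality yields
$$1\le\sum_{\theta'\in\Theta}\frac{P_{\theta'}(\xi^n)}{P_\theta(\xi^n)}\le e^{n\mathrm{KL}(\hat p_n\|\theta)}\sum_{\theta'\in\Theta}e^{-2n\|\hat p_n-\theta'\|^2}.$$
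The last sum is $O(1)$, because $\Theta$ lies in a grid of step $\delta$ and $n\delta^2\ge1/4$. By (11), $n\mathrm{KL}(\hat p_n\|\theta)=O(\ln m)$. Thus
$$Z_n^\mu[\ell]=\ln|\Theta|+O(\ln m).\tag{14}$$

Fourth, we apply Lemma 6 twice, conditionally on $\theta$. Since $\ln|\Theta|=O(m)$, taking $f=\ell$ and using (14) gives $\sum_{t\le n}|\mu_t-\theta|^2=O(m)$. The function $g+Q^W-c\ell$ has type $A+W-cI=(A-cI)_+\ge0$. Therefore
$$Z_n^\mu[g]+Z_n^\mu[Q^W]-cZ_n^\mu[\ell]\ge-O(\zeta).$$
Together with (12)–(14), this proves the lemma. □

For an integer $R$ with $|R|\le m^2$, let $\Theta_R$ be the set of good $\theta$ such that
$$P_\theta\bigl(\exists n\in J:\ \mathcal K(\xi^n)-L_\theta(\xi^n)<R\bigr)>m^{-8}.$$
As $\mathcal K$ is upper semicomputable, $\Theta_R$ can be enumerated from $O(\ln m)$ bits.

Suppose that $\theta^*\in\Theta_R$. Describing $\theta^*$ by its place in the enumeration gives $k\le\ln|\Theta_R|+O(\ln m)$. Apply Lemma 8 to $\Theta_R$. An event of probability above $m^{-8}$ meets every likely event, so
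$$R>ck-r\operatorname{tr}W-C\zeta$$
with $C$ independent of $R$. It follows that $\theta^*\notin\Theta_R$ for $R=\lfloor ck-r\operatorname{tr}W-C\zeta\rfloor$, a number of size $O(m)$. Choose $c$ by (4). Then, with $P_{\theta^*}$-probability at least $1-m^{-8}$,
$$\mathcal K(\xi^n)-L_{\theta^*}(\xi^n)\ge r\Phi^-(\nu_n)-O(\zeta)\quad\text{for all }n\in J.\tag{15}$$

*Step 4: the upper bound in (6).* From now on excess losses are taken over $\theta^*$. The table $\sum_tg_{x_t}(y_t)$ of depth $N$ is admissible and is computed from $O(\ln m)$ bits. Lemma 2 gives $\mathcal K(\xi^n)-L_{\theta^*}(\xi^n)\le Z_n^y[g]+O(\ln m)$.

By Lemmas 6 and 7 for $Q^I$, it is $P_{\theta^*}$-likely that $\sum_{t\le N}|y_t-\theta^*|^2=O(m)$. The function $Q^A-g$ has type 0, so the same lemmas make it likely that
$$Z_n^y[g]\le Z_n^y[Q^A]+O(\zeta)\le r\operatorname{tr}A+O(\zeta)\quad\text{for all }n\in J.\tag{16}$$

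*Step 5: the upper bound (7).* Let $\kappa_d>0$ and let $c$ be one of the curvatures. We leave the part of $A$ above $c$ to the forecaster $y$ and handle the rest by a mixture.

Choose $W$ so that $0\le W-(A-cI)_+\le I/m$ and the form $|h|_W^2$ has rational coefficients of $O(\ln m)$ bits. Then $f=g-Q^W$ has type $M=A-W$, and $\frac12\kappa_dI\le M\le cI$.

**Lemma 9** *There is a constant $C$ with the following property. If $c'\ge c+C\varepsilon$, $\vartheta$ is a random good point, and $y\in\Delta$ satisfies $\|y-a\|\le\rho^2$, then*
$$s=-c'\ln\mathbf Ee^{-f(\vartheta)/c'}+Q^W(y)+\delta^2(1,\dots,1)\in S.$$

**PROOF of Lemma 9.** We check the condition of Lemma 1(i). Since $f(\vartheta)-\mathbf Ef(\vartheta)=O(\rho^5)$ and $c'\ge\kappa_d$,
$$-c'\ln\mathbf Ee^{-f_\omega(\vartheta)/c'}\ge\mathbf Ef_\omega(\vartheta)-\frac{1+O(\rho)}{2c'}\operatorname{Var}f_\omega(\vartheta).$$
Hence, for every $q\in\Delta$,
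$$q\cdot s-H(q)\ge\mathbf E\Bigl[D(q,\vartheta)-\tfrac12|q-\vartheta|_W^2+\tfrac12|q-y|_W^2\Bigr]-\frac{1+O(\rho)}{2c'}\sum_\omega q_\omega\operatorname{Var}f_\omega(\vartheta)+\delta^2.\tag{17}$$

Suppose that $q\in U$, and put $V=\mathbf E|\vartheta-\mathbf E\vartheta|_M^2\le\mathbf E|q-\vartheta|_M^2$. By (10) and $M\ge\frac12\kappa_dI$, the expectation in (17) is at least
$$\tfrac12(1-O(\varepsilon))V-O(\varepsilon\delta^2).$$
Let $h$ be the difference of two independent copies of $\vartheta$. We use (8), $q_\omega=(1+O(\rho))p_\omega$, and $|Mh|^2\le c|h|_M^2$ to get
$$\sum_\omega q_\omega\operatorname{Var}f_\omega(\vartheta)=\tfrac12\mathbf E\Bigl[|Mh|^2+O\bigl(\varepsilon(|h|^2+\delta^2)\bigr)\Bigr]\le(c+O(\varepsilon))V+O(\varepsilon\delta^2).$$
For large $C$ the resulting coefficient of $V$ in (17) is nonnegative. The terms $O(\varepsilon\delta^2)$ are absorbed by $\delta^2$.

Suppose now that $q\notin U$. The segment from $\vartheta$ to $q$ leaves $U$ at a point $q'$ with $|q'-\vartheta|\ge\rho/2$. By (10), $D(q',\vartheta)\ge\frac14\kappa_d|q'-\vartheta|^2$. The function $D(\cdot,\vartheta)$ is convex and vanishes at $\vartheta$, so
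$$D(q,\vartheta)\ge\tfrac18\kappa_d\,\rho\,|q-\vartheta|\ge\tfrac1{16}\kappa_d\rho^2.$$
The two terms with $W$ in (17) add up to at least $-O(\rho^2|q-\vartheta|)$, and the variances are $O(\rho^{10})$. The right-hand side of (17) is again nonnegative. □

Take a multiple $c'$ of $1/m$ in $[c+C\varepsilon,\ c+(C+1)\varepsilon]$, and let $j=\mathrm{KP}(\theta^*)$. Enumerate the good points with $\mathrm{KP}(\theta)\le j$. There are at most $2^j$ of them. Each time one appears, let $\Theta$ be the set found so far and output the table of depth $N$
$$F_\Theta(\boldsymbol x)=-c'\ln\sum_{\theta\in\Theta}2^{-j}\exp\Bigl(-\frac1{c'}\sum_tf_{x_t}(\theta)\Bigr)+\sum_tQ^W_{x_t}(y_t)+|\boldsymbol x|\delta^2.$$
These tables decrease as $\Theta$ grows. Each has $F_\Theta(\Lambda)\ge0$, and its increments have the form in Lemma 9, so it is admissible.

The enumeration needs only $O(\ln m)$ bits, since it uses the number $j$ but not the point $\theta^*$. Apply Lemma 2 once $\theta^*$ has appeared, and keep only its term in the sum. This gives
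$$\mathcal K(\xi^n)-L_{\theta^*}(\xi^n)\le c'k+Z_n^y[Q^W]+O(\ln m).$$
Choose $c$ by (4). By Lemma 7, whenever (11) holds for $\theta^*$,
$$\mathcal K(\xi^n)-L_{\theta^*}(\xi^n)\le r\Phi^+(\nu_n)+O(\zeta)\quad\text{for all }n\in J.\tag{18}$$

*Step 6: return to $p$.* Under (11) we have $0\le nD(\hat p_n,\theta^*)=O(\ln m)$. Thus (5), (15), (16), and (18) give the required inequalities, with $\psi_n=O(\zeta)$, for all $n\in J$ outside an event $B_m$. This event depends only on $\xi^N$, and $P_{\theta^*}(B_m)=O(m^{-8})$. By the Cauchy–Schwarz inequality,
$$P_p(B_m)^2\le P_{\theta^*}(B_m)\Bigl(1+\sum_\omega\frac{(p_\omega-\theta^*_\omega)^2}{\theta^*_\omega}\Bigr)^N=O(m^{-8}).$$
So $P_p(B_m)=O(m^{-4})$, and the Borel–Cantelli lemma gives the almost sure statement.

By the $L_2$ bound of Proposition 3, $B_m$ contributes $O(m\cdot m^{-2})$ to $\mathbf E|\mathcal R_n|$. The last claim of that proposition now gives the statement about expectations. □

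For two outcomes the bounds coincide. In this case we identify $p$ with the probability of 1.

**Corollary 10** *Let the entropy of a mixable binary game be twice differentiable at $p\in(0,1)$. Put $\kappa=-p(1-p)H''(p)$ and $m=\lceil\frac12\log n\rceil$. Then*
$$\begin{aligned}\mathcal K(\xi^n)&=nH(\hat p_n)+\kappa\ln2\cdot\mathrm{KP}(p^{(m)})+o(\ln n)\quad\text{a.s.},\\ \mathbf E\mathcal K(\xi^n)&=nH(p)+\kappa\ln2\cdot\mathrm{KP}(p^{(m)})+o(\ln n).\end{aligned}$$
*If the game is smooth at $p$, both remainders are $O(\ln\ln n)$.*

**PROOF.** The only curvature is $\kappa$, so $\Phi^\pm(\nu)=\kappa\nu$. Use (6) and (7) if $\kappa>0$, and (6) alone if $\kappa=0$. □

The square-loss game, for example, is smooth at every $p\in(0,1)$ and has $\kappa=2p(1-p)$. In general, if $S$ is the epigraph of $f$, then $H(p)=-pf^*\bigl(\frac{p-1}p\bigr)$, where $f^*$ is the Legendre transform [KVV04, Proposition 8]. Hence $\kappa=\frac{1-p}{p^2}(f^*)''\bigl(\frac{p-1}p\bigr)$. The first term of predictive complexity is thus governed by $f^*$ and the second by $(f^*)''$.

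The lower and upper limits of $\mathrm{KP}(p^{(m)})/m$ are the effective dimension $\dim p$ and the effective strong dimension $\operatorname{Dim}p$ [May02, AHLM07].

**Corollary 11** *Under the assumptions of Corollary 10, almost surely*
$$\liminf_{n\to\infty}\frac{\mathcal R_n}{\ln n}=\frac\kappa2\dim p,\qquad\limsup_{n\to\infty}\frac{\mathcal R_n}{\ln n}=\frac\kappa2\operatorname{Dim}p,\qquad\mathcal R_n=\kappa\,\mathcal R_n^{\ln}+o(\ln n),$$
*where $\mathcal R^{\ln}_n$ is the redundancy in the logarithmic game with natural logarithms.*

**PROOF.** Apply Corollary 10 to the given game and to the logarithmic game, whose curvature is 1. □

For $d\ge2$ the bounds of Theorem 4 agree asymptotically when the curvatures are equal or when $\nu_n\to d$. The next theorem, proved in Appendix C, shows that in general the gap cannot be narrowed. It also shows that the remainder $O(\ln\ln n)$ cannot be reduced.

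**Theorem 12** *(i) For all rational $\kappa_1\ge\dots\ge\kappa_d>0$ there is a mixable game that is smooth and has these curvatures at every point of $\Delta^\circ$, and that has the following property. For every rational $u\in[0,1]^d$ there is $p\in\Delta^\circ$ such that*
$$\nu_n\to\sum_iu_i\qquad\text{and}\qquad\frac{\mathcal R_n}{\ln n}\to\frac12\sum_i\kappa_iu_i\quad P_p\text{-a.s.}$$
*In particular, both $\Phi^-(\nu)$ and $\Phi^+(\nu)$ are attained for every rational $\nu\in[0,d]$.*

*(ii) In Corollary 10, let $p$ be computable and $\kappa>0$. Then no non-random sequence $a_n$ satisfies $\mathcal R_n=a_n+o(\ln\ln n)$ almost surely.*

One case is left open. We have not proved (7) when $\kappa_1>\kappa_d=0$, which can happen only with three or more outcomes. The bounds (6) do hold in that case.

## References

[AHLM07] K. B. Athreya, J. M. Hitchcock, J. H. Lutz, and E. Mayordomo. Effective strong dimension in algorithmic information and computational complexity. *SIAM Journal on Computing*, 37:671–705, 2007.

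[ERW12] T. van Erven, M. D. Reid, and R. C. Williamson. Mixability is Bayes risk curvature relative to log loss. *Journal of Machine Learning Research*, 13:1639–1663, 2012.

[FLMS26] R. Frongillo, H. Luo, N. A. Mehta, and J. Schneider. Near-optimal regret in U-calibration for every proper loss. arXiv:2612.25866, 2026.

[GMH99] M. Gotoh, T. Matsushima, and S. Hirasawa. Almost sure and mean convergence of extended stochastic complexity. *IEICE Transactions on Fundamentals*, E82-A(10):2129–2137, 1999.

[GN12] M. Ghosh and S. Nandakumar. Predictive complexity and generalized entropy rate of stationary ergodic processes. arXiv:1205.2996, 2012.

[Hoe63] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[KVV04] Y. Kalnishkan, V. Vovk, and M. V. Vyugin. Loss functions, complexities, and the Legendre transformation. *Theoretical Computer Science*, 313(2):195–207, 2004.

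[May02] E. Mayordomo. A Kolmogorov complexity characterization of constructive Hausdorff dimension. *Information Processing Letters*, 84:1–3, 2002.

[MF95] N. Merhav and M. Feder. A strong version of the redundancy-capacity theorem of universal coding. *IEEE Transactions on Information Theory*, 41:714–722, 1995.

[Ris86] J. Rissanen. Stochastic complexity and modeling. *Annals of Statistics*, 14:1080–1100, 1986.

[Tak04] H. Takahashi. Redundancy of universal coding, Kolmogorov complexity, and Hausdorff dimension. *IEEE Transactions on Information Theory*, 50:2727–2736, 2004.

[Vov90] V. Vovk. Aggregating strategies. In *Proceedings of the 3rd Annual Workshop on Computational Learning Theory*, pages 371–383, 1990.

[Vov97] V. Vovk. Learning about the parameter of the Bernoulli model. *Journal of Computer and System Sciences*, 55:96–104, 1997.

[VW98] V. Vovk and C. J. H. C. Watkins. Universal portfolio selection. In *Proceedings of the 11th Annual Conference on Computational Learning Theory*, pages 12–23, 1998.

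[Yam99] K. Yamanishi. Extended stochastic complexity and minimax relative loss analysis. In *Algorithmic Learning Theory*, volume 1720 of Lecture Notes in Artificial Intelligence, pages 26–38, 1999.

## Appendix A: Basic Properties of Mixable Games

The arguments here are standard and are included for completeness.

**PROOF (of Lemma 1).** (i) The set $S$ is closed, bounded below, and stable under increasing coordinates. It is convex by (1) and Jensen's inequality. The claim follows by separation.

(ii) For $q\in\Delta^\circ$ the sublevel sets of $s\mapsto q\cdot s$ in $S$ are compact, so a minimiser $g$ exists. Mix $g$ and $s$ in (1) with weights $1-w$ and $w$. The $q$-mean of the result is least at $w=0$, and differentiating there gives $q\cdot e^{-\eta(s-g)}\le1$. If $s$ is also a minimiser, strict convexity of the exponential forces $s=g$.

(iii) The supergradients of $H$ at $q$ are given by the minimisers. Since there is only one, the concave function $H$ is continuously differentiable on $\Delta^\circ$, with the stated derivative. Directional derivatives are squeezed between left and right difference quotients, so $H'$ and $g$ are computable.

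For $q,q'$ in a compact subset of $\Delta^\circ$, the vector $v=g(q')-g(q)$ is bounded. Hence (ii) gives $q\cdot v\ge c\|v\|^2$ for some $c>0$. Since $q'\cdot v\le0$, we get $c\|v\|^2\le(q-q')\cdot v$, which is the Lipschitz property.

(iv) For $s\in S$, (ii) and Jensen's inequality give
$$0\ge\ln\bigl(\theta\cdot e^{-\eta(s-g(\theta))}\bigr)\ge\eta\,q\cdot(g(\theta)-s)-\mathrm{KL}(q\|\theta).$$
Take the supremum over $s$. □

**PROOF (of Lemma 2).** Replace each table $F_i$ of depth $N$ by $F_i'(\boldsymbol x)=F_i(\boldsymbol x)+(|\boldsymbol x|+1)/N$. Accept $F_i'$ on confirming that $F_i'(\Lambda)>0$ and that $\min_{q\in\Delta}(q\cdot s-H(q))>0$ for each of its increments $s$. These conditions are semidecidable. They hold if $F_i$ is admissible, and they imply that $F_i'$ is admissible.

Extend the accepted tables to all strings using one fixed rational increment from $S$. Let $F^z$ be the least table accepted on input $z$, and put
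$$L=-\frac1\eta\ln\sum_z2^{-2|z|-1}e^{-\eta F^z}.$$
The sum is over the inputs with an accepted table. If there are none, there is nothing to prove.

The function $L$ is upper semicomputable, $L(\Lambda)\ge0$, and the increments of $L$ lie in $S$ by (1). Resetting $L(\Lambda)$ to 0 makes it a superloss process. Therefore $\mathcal K\le L+O(1)\le F^z+O(|z|+1)$. Finally, $F^z\le F_i+2$ for admissible $F_i$. □

## Appendix B: The Loss of the Empirical Distribution

**PROOF (of Lemma 7).** Apply Hoeffding's maximal inequality to each coordinate on each range $2^{i-1}\le t\le2^i$, $1\le i\le2m$. With a large enough constant in (11), each application fails with probability at most $m^{-10}$. Hence (11) is likely.

Assume (11), and put $t_0=\rho^{-5}$, $v_t=\hat p_t-\theta$, and $u_t=e_{\xi_t}-\theta$. The first $t_0$ terms of $Z_n^y[Q^W]$ are $O(\rho^5)$ each, so they contribute $O(1)$. For $t_0\le t\le N$ we have $\|v_t\|=O(\rho^{5/2}\sqrt{\ln m})=o(\rho^2)$. Thus $y_t=\hat p_{t-1}$ for $t_0<t\le N$.

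By (9) and the relation $tv_t=(t-1)v_{t-1}+u_t$, twice the $t$-th term for such $t$ is
$$|v_{t-1}|_W^2-2\langle Wv_{t-1},u_t\rangle=(t-1)|v_{t-1}|_W^2-t|v_t|_W^2+\frac1t|u_t-v_{t-1}|_W^2.$$
The first two terms on the right telescope to $O(\ln m)$. Since $\sum_{t_0<t\le n}|v_{t-1}|/t=O(\sqrt{\ln m})$, we obtain
$$Z_n^y[Q^W]=\frac12\sum_\omega|e_\omega-\theta|_W^2\sum_{t_0<t\le n,\ \xi_t=\omega}\frac1t+O(\ln m).$$

Summing the identity $u_t/t=v_t-v_{t-1}+v_{t-1}/t$ shows that the inner sum equals $\theta_\omega\ln(n/t_0)+O(\sqrt{\ln m})$, which is $2rp_\omega+O(\ln m)$. Finally, $\sum_\omega p_\omega\langle h,e_\omega-p\rangle^2=|h|^2$ for all $h\in T$. Hence $\sum_\omega p_\omega|e_\omega-\theta|_W^2=\operatorname{tr}W+O(\rho)$, and $r\rho=O(1)$. □

## Appendix C: On the Sharpness of the Bounds

**PROOF (of Theorem 12).** (i) Encode $\omega$ as $\omega$ ones, followed by a zero if $\omega<d$. Let $\Gamma=[0,1]^d$, and charge the $i$-th bit the logarithmic loss with weight $\kappa_i$:
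$$\lambda(\omega,\gamma)=-\sum_{i\le\omega}\kappa_i\ln\gamma_i-\kappa_{\omega+1}\ln(1-\gamma_{\omega+1}).$$
The last term is absent for $\omega=d$. For $p\in\Delta^\circ$ put $\pi_i=p(\omega\ge i-1)$ and $z_i=p(\omega\ge i)/\pi_i$. The map $p\mapsto z$ is a diffeomorphism onto $(0,1)^d$, computable in both directions.

The expected loss of $\gamma$ exceeds that of $z$ by $\sum_i\kappa_i\pi_i\mathrm{KL}(z_i\|\gamma_i)$. So $g(p)=\lambda(\cdot,z)$, which is smooth. The same sum without the factors $\kappa_i$ is the Kullback–Leibler divergence between the corresponding distributions on $\Omega$. Comparing the quadratic terms of the two sums shows that the curvatures are $\kappa_1,\dots,\kappa_d$.

To check mixability, take $\eta=1/\kappa_1$. For $0<t\le1$, concavity gives
$$z_i\Bigl(\frac{\gamma_i}{z_i}\Bigr)^t+(1-z_i)\Bigl(\frac{1-\gamma_i}{1-z_i}\Bigr)^t\le1.$$
Averaging over the bits from last to first, we get $p\cdot e^{-\eta(s-g(p))}\le1$ for all $s\in S$. This inequality passes to any mixture $s$ of the form (1). By Jensen's inequality such a mixture satisfies $p\cdot s\ge H(p)$ on $\Delta^\circ$, and hence on $\Delta$ by concavity of $H$. The set $S$ is convex because $\lambda$ is convex in $\gamma$, so the mixture lies in $S$.

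Now draw $z_1,\dots,z_d$ independently. The binary expansion of $z_i$ starts with $0.01$. It has fair random digits on a periodic set of later positions of density $u_i$, and zeros elsewhere. Almost surely the first $m$ digits of $z_i$ have complexity $u_im+o(m)$, and those of all coordinates together have complexity $m\sum_iu_i+o(m)$. Since $p$ and $z$ are computable locally Lipschitz functions of each other, $\nu_n\to\sum_iu_i$.

Let $\boldsymbol x[i]$ be the binary string formed by the $i$-th bits that are present in the codes of the elements of $\boldsymbol x$. Let $\mathcal K^{\ln}$ be the complexity for the binary logarithmic game with natural logarithms. Then
$$L(\boldsymbol x)=\sum_i\kappa_i\mathcal K^{\ln}(\boldsymbol x[i])$$
is a superloss process, so $\mathcal K\le L+O(1)$.

For the reverse inequality, let $\bar P_i$ be the computable mixture of Bernoulli laws over the distribution of $z_i$. Draw the outcomes from $P_p$ with our random $p$. The posterior distribution of $z$ is a product. Therefore the sum in (2), for the marginal law of the outcomes, equals
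$$-\sum_i\kappa_i\ln\bar P_i(\xi^n[i])\ge L(\xi^n)-O(1).$$
By (2) and Fubini's theorem, for almost every draw of $p$ we have $\mathcal K(\xi^n)=L(\xi^n)+O(1)$ $P_p$-almost surely.

The quantity $nH(\hat p_n)$ is the least loss of a constant prediction, and it splits into $d$ binary terms in the same way as $L$. So $\mathcal R_n$ is, up to $O(1)$, the sum of the logarithmic redundancies of the strings $\xi^n[i]$ with weights $\kappa_i$. The string $\xi^n[i]$ is a prefix, of length $(\pi_i+o(1))n$, of a Bernoulli sequence with parameter $z_i$. By Corollary 10 its redundancy is $\frac12u_i\ln n+o(\ln n)$ almost surely. Thus almost every draw of $p$ has the required properties.

(ii) For computable $p$ the function $L_p$ is a superloss process. Together with (2), this gives $\mathcal K(\xi^n)=L_p(\xi^n)+O(1)$ almost surely. By (5),
$$\mathcal R_n=(\kappa+o(1))\frac{n(\hat p_n-p)^2}{2p(1-p)}+O(1)\quad\text{a.s.}$$
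This sequence is bounded in probability, so any $a_n$ as in the statement would be $o(\ln\ln n)$. But the law of the iterated logarithm gives $\limsup_n\mathcal R_n/\ln\ln n=\kappa>0$ almost surely, a contradiction. □
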